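# Exact sample complexity of off-policy learning with linear function approximation for reversible Markov chains and beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much off-policy data is needed to learn the best linear approximation of the discounted value function of a Markov chain. The number of states is unrestricted, and the features need not represent the value function. Let the importance ratios be bounded by $\kappa$ and let the discount factor satisfy $\gamma^2\kappa>1$, so that ordinary importance sampling can have infinite variance. We prove that the minimax error after $N$ transitions is $N^{-\omega/2}$ up to constant factors, where $\omega$ is a harmonic measure determined by the numerical range of the chain. For reversible chains $\omega$ is an elliptic integral, and the sample complexity is exponential in $\sqrt H$, where $H=1/(1-\gamma)$. For general chains it is exponential in $H$. Intermediate classes give $H^{k/(k+2)}$, and contain the closed queueing networks with $k$ stations. The rate is attained by least-squares temporal-difference learning with a suitably weighted eligibility trace. The online version converges with probability one, however close $\gamma$ is to one. We also obtain the exact rate for the average reward.

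## 1 Introduction

Temporal-difference (TD) learning estimates the discounted reward of a Markov chain from observed transitions. With linear function approximation it converges when the data come from the chain being evaluated [1]. Off-policy it may diverge [2], and its fixed point may be far from the best approximation [3]. Weighting trajectories by products of importance ratios corrects the sampling distribution [4], but the variance can grow exponentially in the horizon $H=1/(1-\gamma)$. This is known as the curse of horizon [5].

Overmars, Goseling and Boucherie [6] proposed to exploit the structure of the chain. They showed that off-policy TD(0) converges for reversible chains if $\gamma<2/(c+1)$, where $c$ bounds the perturbation of the ratios $p_{ij}/p_{ji}$. They asked about rates of convergence and about chains that are not reversible. Their condition also leaves a more basic question open. For a fixed perturbation and a long horizon, does reversibility make off-policy learning easier for any algorithm, and by how much?

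The question turns out to be one of approximation theory. Consider TD learning in which the state visited $j$ steps ago has weight $a_j$ in the eligibility trace. Its mean update matrix is

$$A=-\Phi^\top\hat Q\,(I-p(P))\,\Phi,\qquad p(z)=1-(1-\gamma z)\sum_ja_jz^j,$$

where $\Phi$ contains the features, $\hat Q$ the sampling distribution and $P$ the transition probabilities. Stability and small bias follow if $p$ is small on the numerical range of $P$. The variance is controlled by the size of $p$ on the circle $|z|=\sqrt\kappa$. These requirements compete, because $p(1/\gamma)=1$. For a reversible chain the numerical range lies in $[-1,1]$, and a polynomial can grow much faster just outside an interval than just outside a disc.

Our main contribution is to solve this trade-off and to prove that no estimator of any kind does better. The upper and lower bounds agree up to factors that depend on neither $N$ nor $\gamma$. Accuracy $\epsilon$ requires $\epsilon^{-\Theta(\sqrt H)}$ transitions for reversible chains and $\epsilon^{-\Theta(H)}$ for general chains. The same theorem gives the exact exponent for classes between these two. The chain that generates the data need not be reversible.

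The closest statistical result is that of Hu and Wager [7]. They proved that truncated importance sampling is minimax optimal for the average reward of a partially observed process, given only mixing and overlap. Their exponent is the case of a disc in Theorem 5 below, and reversibility improves it. Other methods avoid the curse by assuming that density ratios or value functions can be estimated well [5, 8]. Linearity of the value function in well-conditioned features is not enough for this [9]. Reversibility has been used to interpret on-policy TD as gradient descent [10] and to accelerate value iteration with a known model [11]. Our lower bound follows the duality approach to two-point bounds, which Polyanskiy and Wu [12] combine with complex analysis for other estimation problems. The role of harmonic measure in analytic continuation is classical [13].

Section 2 gives the model and the algorithm, and Section 3 the main results. Section 4 treats random walks and queueing networks, and Section 5 concludes. All proofs are in the appendices.

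## 2 Model formulation

Consider a Markov decision process with a finite state space $\mathcal S$ and finitely many actions. The transition probabilities and the reward $r:\mathcal S\to[-1,1]$ are unknown. A known target policy $\pi$ induces the *original* chain $P$, and a known behaviour policy $\hat\pi$ induces the *perturbed* chain $\hat P$. Both are irreducible and aperiodic, with stationary row vectors $q$ and $\hat q$. Let $\hat Q=\operatorname{diag}(\hat q)$ and $\langle f,g\rangle_q=\sum_iq_i\overline{f(i)}g(i)$, with norm $\|\cdot\|_q$. The Euclidean norm is $\|\cdot\|$.

The data are a stationary trajectory $S_0,U_0,S_1,\dots,U_{N-1},S_N$ of states and actions under $\hat\pi$, with the rewards $r(S_t)$. In [6] a successor state is drawn from $P$ at each step. Here the ratios

$$\varrho_t=\frac{\pi(U_t\mid S_t)}{\hat\pi(U_t\mid S_t)},\qquad \varrho_{s:t}=\varrho_s\cdots\varrho_{t-1},\qquad \varrho_{t:t}=1$$

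take that role. The known feature matrix $\Phi$ has rows $\phi(i)^\top$, with $\phi(i)\in\mathbb R^K$. The normalised value function and the weights of its best linear approximation are

$$V=(1-\gamma)(I-\gamma P)^{-1}r,\qquad w^*=(\Phi^\top\hat Q\Phi)^{-1}\Phi^\top\hat QV.$$

For the single feature $\phi\equiv1$, the number $w^*=\hat qV$ is the usual value of the policy.

The numerical range of the original chain is $W(P)=\{\langle f,Pf\rangle_q:\|f\|_q=1\}$, over complex $f$. It lies in the closed unit disc. It lies in $[-1,1]$ if and only if $P$ is reversible.

Call a set $E$ *admissible* if it is compact, convex, symmetric about the real axis and closed under multiplication, contains $[0,1]$, and lies in the closed unit disc. Fix an admissible $E$ and constants $\kappa>1$, $\chi\ge2$, $\tau\ge\kappa/(\kappa-1)$ and $0<\sigma\le1/16$. We assume:

- **(A1)** $\pi(u\mid i)\le\kappa\,\hat\pi(u\mid i)$ for all $u$ and $i$.
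- **(A2)** $\|\hat q/q\|_q\le\chi$.
- **(A3)** $\sum_{t\ge0}\tau_t\le\tau$, where $\tau_t=\max_i\|\hat P^t(i,\cdot)-\hat q\|_{\rm TV}$.
- **(A4)** $\|\phi(i)\|\le1$ for all $i$, and $\Phi^\top\hat Q\Phi\succeq\sigma I$.
- **(A5)** $W(P)\subseteq E$.

The minimax error is

$$\mathcal R_N(E)=\inf_{\hat w}\sup\mathbb E\|\hat w-w^*\|.$$

The supremum is over all problems, of any size, that satisfy (A1)–(A5). The infimum is over all functions of the data, the policies and the features.

Fix $\gamma_0\in(\kappa^{-1/2},1)$ and let $\gamma\in[\gamma_0,1)$. From now on $c$ and $C$ denote positive constants that depend only on $E,\kappa,\chi,\tau,\sigma,\gamma_0$. Put $R=\sqrt\kappa$ and $D=\{|z|<R\}$. Let $\omega_E$ be the harmonic function on $D\setminus E$ with boundary values $0$ on $E$ and $1$ on $|z|=R$. The exponent in our results is

$$\omega=\omega_E(1/\gamma).$$

It is positive and, since $\gamma\ge\gamma_0$, bounded away from one.

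Next we specify the algorithm. Given a real polynomial $a(z)=\sum_{j=0}^\ell a_jz^j$, define for $t\ge\ell$

$$e_t=\sum_{j=0}^\ell a_j\varrho_{t-j:t}\,\phi(S_{t-j}),\qquad A_t=e_t\big(\gamma\varrho_t\phi(S_{t+1})-\phi(S_t)\big)^\top,\qquad b_t=(1-\gamma)r(S_t)e_t.$$

TD learning with the trace $e_t$ is

$$w_{t+1}=w_t+\alpha_t(A_tw_t+b_t).\tag{1}$$

The step sizes are positive and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. The choice $a=1$ gives TD(0).

The *least-squares version* returns a minimiser $\hat w$ of $\|\hat Aw+\hat b\|$ over $\|w\|\le\sigma^{-1/2}$. Here $\hat A$ and $\hat b$ average $A_t$ and $b_t$ over $\ell\le t<N$. If $N\le\ell$ it returns $0$.

We use two published results.

**Theorem 1** (finite-state case of [1, Theorem 2]). *Let $A_t$ and $b_t$ be functions of the state of a finite, irreducible and aperiodic Markov chain, with stationary means $A$ and $b$. If $w^\top Aw<0$ for all $w\neq0$, then (1) converges with probability one to the solution of $Aw+b=0$.*

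**Theorem 2** (Crouzeix and Palencia [14]). *For a bounded operator $T$ on a Hilbert space and a polynomial $p$, we have $\|p(T)\|\le(1+\sqrt2)\sup_{W(T)}|p|$.*

## 3 Main results

Our main result identifies the minimax error.

**Theorem 3.** *For all $N\ge1$ and $\gamma\in[\gamma_0,1)$,*

$$c\,N^{-\omega/2}\le\mathcal R_N(E)\le C\,N^{-\omega/2}.$$

*For $E=[-1,1]$ the lower bound holds even if both chains are required to be reversible, with positive entries and $\hat q=q$.*

The proof is in Appendix C. Let $N(\epsilon)$ be the least $N$ with $\mathcal R_N(E)\le\epsilon$. For $\epsilon\le1$ the theorem gives

$$\log N(\epsilon)=\frac2\omega\Big(\log\frac1\epsilon+O(1)\Big).$$

**Corollary 1.** *For general chains, where $E$ is the unit disc,*

$$\frac2\omega=\frac{\log\kappa}{\log(1/\gamma)}\sim H\log\kappa\qquad(H\to\infty).$$

*For reversible chains, with $\operatorname{AGM}$ the arithmetic–geometric mean,*

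$$\omega=\frac{4\operatorname{AGM}(1,\kappa)}{\pi}\int_1^{1/\gamma}\frac{dx}{\sqrt{(x^2-1)(\kappa^2-x^2)}},\qquad \frac2\omega\sim\frac{\pi\sqrt{\kappa^2-1}}{2\sqrt2\operatorname{AGM}(1,\kappa)}\sqrt H.\tag{2}$$

**Remark 1.** In the last statement of Theorem 3 the two chains have the same ratios $p_{ij}/p_{ji}$. The lower bound therefore applies even where [6] guarantees convergence of TD(0) for every discount factor. The limit of TD(0) need not be $w^*$.

The main technical lemma supplies the trace. It is proved in Appendix A.

**Lemma 1.** *Let $F$ be a compact convex subset of the closed unit disc that is symmetric about the real axis and contains a nondegenerate real interval. There is a constant $C_1=C_1(F,\kappa)\ge1$ with the following property. For all $y\in[1,R)\setminus F$ and $M\ge1$ there is a real polynomial $p$ of degree at most $C_1\log(2M)$ with*

$$p(y)=1,\qquad\max_F|p|\le C_1M^{-\omega_F(y)},\qquad\max_{|z|=R}|p|\le C_1M^{1-\omega_F(y)}.$$

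These constraints are convex in the coefficients of $p$ and do not involve the unknown chain.

**Theorem 4.** *Take $p$ from Lemma 1 with $F=E$ and $y=1/\gamma$, and let $a(z)=(1-p(z))/(1-\gamma z)$. Choose $M$ so large that $\delta:=3\chi C_1M^{-\omega}/\sigma\le1/2$. Put $\Delta=\|V-\Phi w^*\|_q$.*

1. *The iterates (1) converge with probability one to a vector $w_\infty$ with $\|w_\infty-w^*\|\le2\delta\Delta$.*
2. *The least-squares version satisfies $\mathbb E\|\hat w-w^*\|\le C\big(M^{-\omega}\Delta+M^{1-\omega}N^{-1/2}\big)$.*

The proof is in Appendix B. The choice $M=\sqrt N$ attains the minimax rate with a trace of length $O(\log N)$.

**Remark 2.** Closure of $E$ under multiplication is used only for the lower bounds.

The same method determines the rate for the average reward $qr$, as shown in Appendix D.

**Theorem 5.** *Let $0<\lambda<1$. Assume (A1)–(A3), and that the restriction of $P$ to $\{f:qf=0\}$ has numerical range in $\lambda E$. The minimax mean absolute error for estimating $qr$ is $N^{-\omega_{\lambda E}(1)/2}$, up to factors independent of $N$.*

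Write $\lambda=e^{-1/t_0}$. For the disc this rate is $N^{-1/(2+t_0\log\kappa)}$, which is the rate found in [7] under a total-variation mixing condition. For reversible chains the exponent is given by (2) with $(\gamma,\kappa)$ replaced by $(\lambda,\kappa/\lambda^2)$. It is of order $t_0^{-1/2}$ instead of $t_0^{-1}$.

## 4 Applications

We return to the two examples of [6] and then consider a class of chains that need not be reversible. The corollaries are proved in Appendix E.

### 4.1 Random walk on a weighted graph

Let the action be the choice of an incident edge, with probability proportional to its weight. Suppose that the original and perturbed weights differ by a factor of at most $s>1$. Then (A1) holds with $\kappa=s^2$, and $\hat q_i/q_i\le s^2$.

The condition of [6] reads $\gamma<2/(1+s^2)$, which implies $\gamma^2\kappa<1$. Theorem 4 covers every $\gamma$ with $\gamma^2\kappa>1$. Table 1 shows how much reversibility gains in this range.

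| $\kappa$ | $\gamma$ | general chains | reversible chains |
|---|---|---|---|
| 1.1 | 0.99 | 9.48 | 4.75 |
| 1.1 | 0.999 | 95.3 | 15.3 |
| 2 | 0.99 | 69.0 | 13.1 |
| 2 | 0.999 | 693 | 41.7 |

*Table 1: The exponent $2/\omega$ of $1/\epsilon$ in the sample complexity.*

### 4.2 One-dimensional random walk

If the features represent $V$ exactly, then $\Delta=0$ and Theorem 4 gives the rate $N^{-1/2}$. The simple random walk shows that the dependence on the horizon remains, even on a small state space.

**Corollary 2.** *Consider reversible original chains with (A1)–(A4) and $V=\Phi w^*$. Expected error $\epsilon\le1$ is attainable with $e^{C\sqrt H}\epsilon^{-2}$ transitions. For $H\ge100$, expected error below $1/2$ requires $N+1>\frac12\kappa^{\lfloor\sqrt H/10\rfloor}$, even if $P$ is a known simple random walk on at most $\sqrt H$ states.*

### 4.3 Closed queueing networks

The stationary flow $q_ip_{ij}$ of any chain is a sum of constant flows around directed cycles. Reversibility means that cycles of length at most two suffice. Let $E_k$ be the convex hull of the $k$th roots of unity. It is admissible for $k\ge2$.

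**Corollary 3.** *For $E=E_k$, $k\ge2$, and all sufficiently small $\epsilon$,*

$$\log N(\epsilon)=\Theta\big(H^{k/(k+2)}\log(1/\epsilon)\big).$$

*Under (A1)–(A4), the upper bound also holds for all chains whose stationary flow is a sum of flows around cycles of length at most $k$.*

For example, consider a uniformised closed network of $k$ exponential single-server stations. Let the routing matrix $\Theta$ be irreducible, with stationary distribution $v$. By the product form of $q$, the flow from state $\mathbf n+\mathbf e_i$ to state $\mathbf n+\mathbf e_j$ is $\Psi(\mathbf n)v_i\Theta_{ij}$ for some function $\Psi$. For each $\mathbf n$ this is a circulation on $k$ states, so it splits into cycles of length at most $k$. The upper bound thus applies, with an exponent that does not depend on the number of customers.

## 5 Conclusion and discussion

We have found the minimax rate of off-policy learning with linear function approximation for classes of chains described by their numerical range. Reversibility replaces the horizon by its square root in the exponent of the sample complexity, and no algorithm obtains more from it. The optimal method is TD learning with importance ratios and a different weighting of the trace.

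Three limitations remain. The rate is proved for the least-squares version, while for the online version we prove only convergence and a bound on the limit. The hard instances of Theorem 3 have many more states than observations, so they do not exclude faster tabular methods on small chains. Finally, the lower bound in Corollary 3 concerns all chains with numerical range in $E_k$. We do not know whether queueing networks themselves are that hard.

## Appendix A. Proof of Lemma 1

We use Faber functions of a doubly connected domain, a construction that goes back to Ganelius; see [15].

Let $\zeta$ map $D\setminus F$ conformally onto an annulus $1<|\zeta|<e^\Lambda$, with $|\zeta|\to1$ at $F$. Then $\log|\zeta|=\Lambda\omega_F$. By symmetry we can take $\zeta(\bar z)=\overline{\zeta(z)}$. Reflection in $|z|=R$ continues $\zeta$ to $R\le|z|<\kappa$, where $e^\Lambda\le|\zeta|\le e^{2\Lambda}$. For integers $m$ and $|z|<\kappa$, define

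$$G_m(z)=\frac1{2\pi i}\oint_{|s|=\rho}\frac{\zeta(s)^m}{s-z}\,ds,\qquad\max(1,|z|)<\rho<\kappa.$$

This function is analytic and has real Taylor coefficients.

Let $m\ge1$. Taking $\rho=R$ gives $|G_{-m}|\le R/(R-1)$ on $F$. If $F$ has interior, then $\zeta$ extends continuously to the convex curve $\partial F$, where $\bar\zeta=1/\zeta$. Moving both contours onto $\partial F$ gives, for interior points $z$,

$$G_m(z)+\overline{G_{-m}(z)}=\frac1\pi\oint_{\partial F}\zeta(s)^m\,d\arg(s-z).$$

The argument is monotone by convexity, so the right side has modulus at most $2$.

If $F$ has no interior, it is a real interval. The imaginary part of $\zeta^m+\zeta^{-m}$ then tends to zero at $(-R,R)$, so this function extends analytically to $D$ by Schwarz reflection. The extension equals $G_m+G_{-m}$ and has modulus at most $2$ on $F$.

In both cases $|G_m|\le C_0-1$ on $F$, where $C_0=3+R/(R-1)$. By Cauchy's formula, $G_m-\zeta^m$ extends analytically to $\mathbb C\setminus F$ and vanishes at infinity. The maximum principle gives $|G_m-\zeta^m|\le C_0$ off $F$.

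In particular, $|G_m|\le e^{2m\Lambda}+C_0$ on $|z|<\kappa$. Its Taylor polynomial $\tilde G$ of degree $d$ therefore has error at most $(e^{2m\Lambda}+C_0)R^{-d}/(R-1)$ on $|z|\le R$. This is at most $1$ for some $d=O(m)$.

Choose $m=\lfloor\Lambda^{-1}\log M\rfloor+1$, so that $M\le e^{m\Lambda}\le e^\Lambda M$. Then

$$\max_F|\tilde G|\le C_0,\qquad\max_{|z|=R}|\tilde G|\le e^\Lambda M+C_0+1,\qquad|\tilde G(y)|\ge M^{\omega_F(y)}-C_0-1.$$

If $M^{\omega_F(y)}\ge2(C_0+1)$, take $p=\tilde G/\tilde G(y)$. Otherwise $p=1$ satisfies the claim with $C_1\ge2(C_0+1)$. ∎

## Appendix B. Proof of Theorem 4

For a real polynomial $a$, put $\|a\|_\kappa^2=\sum_ja_j^2\kappa^j$. This is the mean of $|a|^2$ over $|z|=R$. We first bound the variance of the updates.

**Lemma 2.** *Assume (A1) and (A3). Let $|u|\le1$, $|g|\le1$ and*

$$Y_{t,j}=g(S_t,U_t,S_{t+1})\,\varrho_{t-j:t}\,u(S_{t-j}).$$

*The average of $\sum_ja_jY_{t,j}$ over $n$ consecutive times has variance at most $C\|a\|_\kappa^2/n$.*

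*Proof.* Given the history up to $S_s$, the product $\varrho_{s:t}$ has mean one. Hence $\mathbb E|Y_{t,j}|\le1$. Consider the covariance of $Y_{t,j}$ and $Y_{t+k,j'}$ for $k\ge0$.

If $k>j'$, condition on the history up to $S_{t+k-j'}$. This determines $Y_{t,j}$. The conditional mean of $Y_{t+k,j'}$ is a function of that state, bounded by one. The covariance is therefore at most $2\tau_{k-j'-1}$ in modulus.

If $k\le j'$, the two products share $\min(j,j'-k)$ ratios. Bound one copy of each shared ratio by $\kappa$. What remains is a product of consecutive ratios, with mean one. The covariance is therefore at most $2\kappa^{\min(j,j'-k)}$ in modulus.

Summing over $k$ gives at most

$$C(1+|j-j'|)\kappa^{\min(j,j')}=C\kappa^{j/2}\kappa^{j'/2}\,(1+|j-j'|)\kappa^{-|j-j'|/2}.$$

The variance is at most $2/n$ times the sum of these bounds, weighted by $|a_ja_{j'}|$. The last factor is summable in $j-j'$, so Young's convolution inequality gives the claim. ∎

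*Proof of Theorem 4.* Since $p(1/\gamma)=1$, the function $a$ is a polynomial. For every $f$ we have

$$\mathbb E[\varrho_{t-j:t}\,\phi(S_{t-j})f(S_t)]=\Phi^\top\hat QP^jf.$$

Using $a(P)(I-\gamma P)=I-p(P)$, the stationary means of $A_t$ and $b_t$ are

$$A=-\Phi^\top\hat Q(I-p(P))\Phi,\qquad b=\Phi^\top\hat Q(I-p(P))V.$$

By (A4), the Cauchy–Schwarz inequality, (A2) and Theorem 2,

$$\|\Phi^\top\hat Qp(P)f\|\le\sum_i\hat q_i\,|(p(P)f)(i)|\le\chi\|p(P)f\|_q\le\sigma\delta\|f\|_q.$$

We also have $\|\Phi w\|_q\le\|w\|$ and $\Phi^\top\hat Q(V-\Phi w^*)=0$. Hence

$$w^\top Aw\le-\tfrac\sigma2\|w\|^2,\qquad\|Aw^*+b\|\le\sigma\delta\Delta.\tag{3}$$

The windows $(S_{t-\ell},U_{t-\ell},\dots,U_t,S_{t+1})$ of positive probability form a finite, irreducible and aperiodic chain. Theorem 1 gives convergence to $w_\infty=-A^{-1}b$. By (3), $\|w_\infty-w^*\|\le2\delta\Delta$. This proves part 1.

For part 2, note that $\|w^*\|\le\sigma^{-1/2}$, because $|V|\le1$ and $\Phi w^*$ is an orthogonal projection of $V$. Put $Z=\sigma^{-1/2}\|\hat A-A\|+\|\hat b-b\|$. The definition of $\hat w$ gives $\|A\hat w+b\|\le\|Aw^*+b\|+2Z$. By (3),

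$$\tfrac\sigma2\|\hat w-w^*\|\le\|A(\hat w-w^*)\|\le2\sigma\delta\Delta+2Z.$$

Taking the trace in (A4) gives $K\le1/\sigma$. On $|z|=R$ we have $|a|\le(1+|p|)/(\gamma_0R-1)$, so $\|a\|_\kappa\le CM^{1-\omega}$. If $N>2\ell$, Lemma 2 applied to each entry of $A_t/(\kappa+1)$ and of $b_t$ yields $\mathbb EZ\le CM^{1-\omega}N^{-1/2}$.

If $N\le2\ell\le2C_1\log(2M)$, then $M^{1-\omega}N^{-1/2}\ge c$, since $\omega$ is bounded away from one. The claim then follows from $\|\hat w-w^*\|\le2\sigma^{-1/2}$. ∎

## Appendix C. Proof of Theorem 3

For the upper bound take $M=\sqrt N$. If $\delta\le1/2$, apply Theorem 4 with $\Delta\le1+\sigma^{-1/2}$. Otherwise $N^{-\omega/2}\ge c$, and $\hat w=0$ suffices.

For the lower bound we first find a sequence that is hard to detect but has a large discounted sum. We then realise it in a Markov chain.

Let $\mathcal A$ be the space of real sequences $m_t=\operatorname{Re}\int_Ez^t\,d\nu(z)$, $t\ge0$, where $\nu$ is a complex measure on $E$. Let $\|m\|_{\mathcal A}$ be the infimum of the total variations of such $\nu$. Then $|m_t|\le\|m\|_{\mathcal A}$. The set $E$ is closed under products and conjugation, and $2\operatorname{Re}x\operatorname{Re}x'=\operatorname{Re}(xx'+x\bar x')$. Hence $\mathcal A$ is a Banach algebra under termwise multiplication.

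**Lemma 3.** *Let $\psi(z)$ be either $1$ or $(\kappa-1)/(\kappa-z)$, and write*

$$f(z)=\frac{1-\gamma}{1-\gamma z}\,\psi(z)=\sum_{t\ge0}f_tz^t.$$

*There is $\eta_0>0$, independent of $\gamma$, such that for $0<\eta\le\eta_0$ some $m\in\mathcal A$ satisfies*

$$\|m\|_{\mathcal A}\le1,\qquad\sum_t\kappa^{-t}m_t^2\le\eta^2,\qquad\sum_tf_tm_t\ge c\eta^\omega.$$

*Proof.* Put $y=1/\gamma$. Let $G$ be bounded and analytic on $D\setminus E$ and continuous up to $|z|=R$, with $\limsup|G|\le\varepsilon$ at $E$. The function $|G|\eta^{\omega_E}$ is subharmonic. On the boundary it is at most $\varepsilon$ plus $\eta$ times the Poisson integral of $|G|$ for the disc $D$. Therefore

$$\eta^{\omega_E(y)}|G(y)|\le\varepsilon+\eta\,\frac{R+y}{R-y}\cdot\frac1{2\pi}\int_0^{2\pi}|G(Re^{i\vartheta})|\,d\vartheta.\tag{4}$$

The function $s(z)=\sqrt{1-1/z}$ is analytic off $[0,1]$ and has positive real part. Thus $B=(s-s(y))/(s+s(y))$ satisfies

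$$|B|<1,\qquad B(y)=0,\qquad B'(y)=\frac1{4y(y-1)}.$$

For a real polynomial $a$, take $G=(f-a)B$. Since $f(z)=(y-1)\psi(z)/(y-z)$, the singularity at $y$ is removable, and $|G(y)|=\gamma\psi(y)/4\ge\gamma_0/4$. Moreover $|f|\le C$ on $|z|=R$. So (4) gives

$$\tfrac{\gamma_0}4\eta^\omega\le\max_E|f-a|+C\eta\|a\|_\kappa+C\eta.$$

Since $\omega$ is bounded away from one, the last term is at most half the left side when $\eta\le\eta_0$.

Regard the continuous complex functions on $E$ as a real vector space, with the seminorm

$$\mathcal N(h)=\inf_a\Big\{\max_E|h-a|+\eta\|a\|_\kappa\Big\},$$

where $a$ ranges over real polynomials. We have shown that $\mathcal N(f)\ge c\eta^\omega$. By the Hahn–Banach theorem there is a real linear functional $\mathcal L$ with $|\mathcal L|\le\mathcal N$ and $\mathcal L(f)=\mathcal N(f)$.

Since $|\mathcal L(h)|\le\max_E|h|$, we have $\mathcal L(h)=\operatorname{Re}\int h\,d\nu$ for a measure $\nu$ of total variation at most one. Put $m_t=\mathcal L(z^t)$. The bound $|\mathcal L(a)|\le\eta\|a\|_\kappa$ gives $\sum\kappa^{-t}m_t^2\le\eta^2$. Finally, $\sum f_tm_t=\mathcal L(f)$. ∎

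*Proof of the lower bound.*

**Step 1: Gaussian models.** Suppose that

$$\tilde m_t=\sum_{k=1}^n\operatorname{Re}(c_kz_k^t),\qquad z_k\in E,\quad|z_k|<1,\quad c_k\ne0,\quad\sum_k|c_k|=1.\tag{5}$$

View $X=\operatorname{diag}(z_k)$ as a real linear map on $\mathbb C^n=\mathbb R^{2n}$. Put $\theta_k=c_k/\sqrt{|c_k|}$ and $\beta_k=\sqrt{|c_k|}$. Then $\theta$ and $\beta$ are unit vectors, and $\beta^\top X^t\theta=\tilde m_t$.

The state is $(\xi,Z,Z')\in\mathbb R^{2n+2}$. The coordinates $Z$ and $Z'$ are independent standard normal variables, redrawn at every step. There are two actions:

- *Continue* replaces $\xi$ by $X\xi+(I-XX^\top)^{1/2}\xi'$, with $\xi'$ an independent standard Gaussian vector.
- *Reset* draws $\xi$ from a fixed law $\mu$.

The target policy always continues. The behaviour policy continues with probability $1/\kappa$, so (A1) holds. Coupling at the first reset gives $\tau_t\le\kappa^{-t}$, and hence (A3). The *age* of a state is the number of steps since the last reset. In stationarity it equals $j$ with probability $(1-1/\kappa)\kappa^{-j}$.

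The law $q$ is standard Gaussian. The complex Hermite polynomials in $\xi$, multiplied by Hermite polynomials in $Z$ and $Z'$, form an orthogonal basis of eigenfunctions of $P$. The eigenvalues are $0$ and the products $\prod_kz_k^{i_k}\bar z_k^{j_k}$. They lie in the closed convex set $E$, so (A5) holds.

Put $Y=\beta^\top\xi+Z$ and $Y'=\theta^\top\xi+Z'$. The two hypotheses are $r=\operatorname{sign}(Y)$ and $r=\operatorname{sign}(-Y)$. We use two versions of the model.

*Model I, for any $E$.* Take $\mu=\mathcal N(\theta,I)$ and $\phi\equiv1$. The density of the reset law with respect to $q$ has norm $e^{1/2}<2$. The adjoint of $P$ is a contraction, so (A2) holds.

At age $t$ we have $Y\sim\mathcal N(\tilde m_t,2)$. Averaging over the age and discounting gives

$$w^*=\pm\sum_tf_t\,g(\tilde m_t),\tag{6}$$

with $g(x)=\operatorname{erf}(x/2)$ and $\psi(z)=(\kappa-1)/(\kappa-z)$.

Given all ages, the vectors $\pm(Y_0,\dots,Y_N)$ are Gaussian with opposite means and a common covariance $\succeq I$. The Kullback–Leibler divergence, averaged over the ages, is therefore at most $2(N+1)\sum_t\kappa^{-t}\tilde m_t^2$.

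*Model II, for $E=[-1,1]$.* Take $\mu=\mathcal N(0,I)$ and $\phi=\operatorname{sign}(Y')$. Now $X$ is symmetric, $\hat q=q$, and both chains are reversible. Under the target policy $Y'_0$ and $Y_t$ have correlation $\tilde m_t/2$. So (6) holds with $g(x)=\frac2\pi\arcsin(x/2)$ and $\psi=1$.

Given the ages, $(Y'_t,\pm Y_t)_{t\le N}$ is centred Gaussian with covariance $\Gamma_\pm\succeq I$. The two matrices differ only in the cross-covariances. These equal $\pm\tilde m_{|s-t|}$ if no reset occurs between times $s$ and $t$, which has probability $\kappa^{-|s-t|}$, and vanish otherwise. The symmetrised divergence is

$$\tfrac12\operatorname{tr}\big[(\Gamma_+-\Gamma_-)\Gamma_-^{-1}(\Gamma_+-\Gamma_-)\Gamma_+^{-1}\big]\le\tfrac12\|\Gamma_+-\Gamma_-\|_{\rm F}^2.$$

Its mean is at most $8(N+1)\sum_t\kappa^{-t}\tilde m_t^2$.

In both models $\phi^2=1$, so (A4) holds. The actions, rewards and features are functions of the variables just compared. The same divergence bounds therefore apply to them.

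**Step 2: choice of $\tilde m$.** Take $m$ from Lemma 3. We cancel the nonlinearity $g$ in advance, as in Krivine's proof of Grothendieck's inequality [16]. The inverse $g^{-1}$ has a convergent power series near zero, without constant term. For a small absolute constant $c_0>0$, the sequence $\tilde m_t=g^{-1}(c_0m_t)$ therefore satisfies

$$\|\tilde m\|_{\mathcal A}<1,\qquad|\tilde m_t|\le|m_t|,\qquad g(\tilde m_t)=c_0m_t.$$

Approximate a representing measure weakly by finitely supported measures on $E\cap\{|z|<1\}$, without increasing its total variation. Add two cancelling terms at $z=0$ to make $\sum|c_k|=1$. By dominated convergence we obtain a sequence of the form (5) with

$$\sum_t\kappa^{-t}\tilde m_t^2\le2\eta^2,\qquad\sum_tf_t\,g(\tilde m_t)\ge c\eta^\omega.$$

Let $\eta=\min(\eta_0,1/16)/\sqrt N$. Then $|w^*|\ge cN^{-\omega/2}$, and the divergence is at most $1/8$. By Pinsker's inequality, the two laws of the actions, rewards and features are within total variation distance $1/4$.

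**Step 3: a finite state space.** Take a refining sequence of finite partitions into cells of positive measure. Choose it to generate the Borel sets up to null sets, with $r$ and $\phi$ constant on cells. Let $\Pi_l$ be conditional expectation under $q$ given the $l$th partition.

Use the cells as states. Let *continue* have transition operator $P_l=\Pi_lP\Pi_l$, and let *reset* use the cell masses of the reset law. The matrix $P_l$ has positive entries, and its stationary distribution consists of the cell masses of $q$. As a compression of $P$, it has numerical range in $E$ and is reversible if $P$ is. Conditions (A1)–(A4) hold as before.

The operators $P_l$ are contractions and converge strongly to $P$. The reset densities converge in $L^2(q)$. Given the ages, the probability of any sequence of rewards and features therefore converges, as does each term of the series for $w^*$. The geometric weights permit dominated convergence. For large $l$, the total variation distance is at most $1/3$ and $|w^*|$ has decreased by at most one half.

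**Step 4: hiding the states.** The learner also sees the state labels. We make them uninformative by random relabelling, as in [17]. Replace each state by $n'$ copies, and draw the copy index uniformly and independently at every step. This changes $W(P)$ to its convex hull with $0$ and preserves all the properties above. Then permute the labels uniformly at random, subject to preserving $\phi$. All resulting problems have the same known policies and feature matrix.

The event that a copy index repeats is independent of the cells and actions, and has probability at most $(N+1)^2/n'$. Outside it, given the cells and actions, the observed labels are uniformly chosen distinct labels with the observed feature values. For large $n'$, the two mixture laws of the complete data are thus within total variation distance $1/2$.

The targets under these mixtures are $\pm|w^*|$. For any estimator the two mean absolute errors sum to at least $2|w^*|(1-1/2)$. Hence some problem in the class has error at least $|w^*|/2\ge cN^{-\omega/2}$. Model II gives the last statement of the theorem. ∎

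## Appendix D. Proof of Theorem 5

Write $J=qr$ and $\omega'=\omega_{\lambda E}(1)$. Constants may now depend on $\lambda$.

For the upper bound, take $p(z)=\sum_jp_jz^j$ from Lemma 1 with $F=\lambda E$, $y=1$ and $M=\sqrt N$. We may assume $N>2\deg p$, since this fails only for bounded $N$. Estimate $J$ by the time average of $r(S_t)\sum_jp_j\varrho_{t-j:t}$. Its mean is

$$\hat q\,p(P)r=J+\hat q\,p(P)(r-J).$$

By (A2) and Theorem 2 on $\{f:qf=0\}$, the bias is at most $CM^{-\omega'}$. By Lemma 2, the standard deviation is at most $CM^{1-\omega'}N^{-1/2}$.

For the lower bound, apply (4) to the set $\lambda E$ with $y=1$ and $G=a$. With $h=c\eta^{\omega'}$, every real polynomial $a$ satisfies

$$h|a(1)|\le\max_{\lambda E}|a|+\eta\|a\|_\kappa.$$

By the Hahn–Banach theorem, the functional $a\mapsto ha(1)$ is a sum of two functionals, each dominated by one term on the right. Hence there is a sequence $m_t=\operatorname{Re}\int_{\lambda E}z^t\,d\nu$, with $\nu$ of total variation at most one, such that

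$$\sum_t\kappa^{-t}(h+m_t)^2\le\eta^2.$$

Approximate $m$ by a sequence (5) with $z_k\in\lambda E$. Use Model I with $Y=h+\beta^\top\xi+Z$. The set $\lambda E$ is closed under multiplication, so all nonconstant basis functions have eigenvalues in $\lambda E$.

At age $t$ the mean of $Y$ is $h+\tilde m_t$, so the divergence is $O(N\eta^2)$. The average reward is $\pm\operatorname{erf}(h/2)$. Take $\eta=c/\sqrt N$ and apply Steps 3 and 4, which preserve $J$ and the condition on mean-zero functions. ∎

## Appendix E. Proofs of the corollaries

*Proof of Corollary 1.* For the unit disc, $\omega_E(z)=\log|z|/\log R$.

For $E=[-1,1]$, let $u$ be the bounded harmonic function off the slits $[-1,1]$ and $\mathbb R\setminus(-\kappa,\kappa)$, with values $0$ and $2$ on them. The inversion $z\mapsto\kappa/\bar z$ exchanges the slits. So $u=1$ on $|z|=R$, and $u=\omega_E$ in $D$.

The Schwarz–Christoffel integral of $((z^2-1)(\kappa^2-z^2))^{-1/2}$ maps the upper half-plane onto a rectangle, with the slits as opposite sides. By symmetry, $u$ has zero normal derivative on the other two sides. It is therefore linear on the rectangle, and for $1<y<\kappa$,

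$$u(y)=2\int_1^y\frac{dx}{\sqrt{(x^2-1)(\kappa^2-x^2)}}\Big/\int_1^\kappa\frac{dx}{\sqrt{(x^2-1)(\kappa^2-x^2)}}.$$

The substitution $x^2=\cos^2t+\kappa^2\sin^2t$ and Gauss's formula show that the denominator is $\pi/(2\operatorname{AGM}(1,\kappa))$. For $y=1/\gamma$ and $H\to\infty$, the first integral is asymptotic to $\sqrt{2/(H(\kappa^2-1))}$. ∎

*Proof of Corollary 2.* For the upper bound, apply Theorem 4 with $\Delta=0$ and $M=(6\chi C_1/\sigma)^{1/\omega}$. By (2), $1/\omega\le C\sqrt H$.

For the lower bound, put $L=\lfloor\sqrt H/10\rfloor$ and $n=3L$. Use the two policies of Appendix C. Let *continue* be the symmetric walk on $\{1,\dots,n\}$, holding with probability $1/2$ at each end. Let *reset* be uniform on the first $L$ states. Then $q$ is uniform, $\|\hat q/q\|_q\le\sqrt3$, and (A1) and (A3) hold.

Let $r_0$ be the indicator of the last $L$ states, and put $\phi=(1-\gamma)(I-\gamma P)^{-1}r_0$. Then $0\le\phi\le1$, and the rewards $\pm r_0$ give $V=\pm\phi$ and $w^*=\pm1$. The second eigenvalue of $P$ is $\cos(\pi/n)\le1-2/n^2$. Hence

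$$\|\phi-\tfrac13\|_q\le\frac{n^2}{2H}\le0.045,\qquad\hat q\phi\ge\tfrac13-0.045\sqrt3>\tfrac14,$$

which gives (A4).

The two data sets can be coupled to agree unless one of the last $L$ states is visited. Such a visit requires age greater than $L$, so it has probability at most $(N+1)\kappa^{-L}$. If this is at most $1/2$, one of the two problems has expected error at least $1/2$. ∎

*Proof of Corollary 3.* Near $1$, the complement of $E_k$ is a sector of opening $\pi(k+2)/k$, symmetric about the ray $(1,\infty)$. The map $z\mapsto(z-1)^{k/(k+2)}$ takes it to a half-disc. There $\omega_{E_k}$ is positive and harmonic and vanishes on the diameter. By reflection and Hopf's lemma, its normal derivative at the centre is finite and positive. Hence $\omega=\Theta(H^{-k/(k+2)})$, and Theorem 3 gives the first claim.

Now let the stationary flow be a sum of flows of size $c_{\mathcal C}>0$ around cycles $\mathcal C$ of length at most $k$. Then

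$$\langle f,Pf\rangle_q=\sum_{\mathcal C}c_{\mathcal C}\sum_{(i,j)\in\mathcal C}\overline{f(i)}f(j),\qquad\|f\|_q^2=\sum_{\mathcal C}c_{\mathcal C}\sum_{i\in\mathcal C}|f(i)|^2.$$

A cyclic shift of length $l$ is unitary and has numerical range $E_l$. So $W(P)$ lies in the convex hull of $E_1\cup\dots\cup E_k$. This set agrees with $E_k$ near $1$, so its exponent has the same order. The upper bound of Theorem 3 applies by Remark 2. ∎
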